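\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\LCP}{\operatorname{LCP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\clip}{\operatorname{clip}}

\title{\large\bf SOLVABILITY AND STABILITY OF COMPLEMENTARITY PROBLEMS:\\
RECOGNIZING $Q$-MATRICES IS $\Pi_2^p$-COMPLETE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
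A $Q$-matrix is a square matrix whose linear complementarity problem is solvable for every right-hand side. We prove that recognizing rational $Q$-matrices is $\Pi_2^p$-complete, and that the same holds for $Q_0$-matrices. Both problems remain complete for symmetric nondegenerate integer matrices of order $n$ with negative diagonal, positive off-diagonal entries, and entries of magnitude $O(n)$. The construction also shows that every finite simplicial complex is a homotopy retract of the set of unsolvable right-hand sides of such a matrix.

As applications, we consider linear complementarity problems on any polynomial-time computable family of latticial cones, one in each dimension, for instance isotone projection cones. Persistence of a solution, covering at a point, and stability are each $\Pi_2^p$-complete. So is the Aubin property when the parameterization is part of the input and need not be surjective. Unless the polynomial hierarchy collapses, the failure of these properties therefore has no short certificates of the kind that coderivative criteria supply in the surjective case.
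\end{abstract}

\section{Introduction}

The most basic stability question for a complementarity problem is whether it still has a solution after a small change of the data. For a linear problem at the vertex of a latticial cone this is a classical question of matrix theory: for which matrices $M$ does
\[
x\ge0,\qquad Mx+q\ge0,\qquad \langle x,Mx+q\rangle=0
\]
have a solution for every $q$? These matrices form the class $Q$; see \cite{CPS}.

Stronger forms of stability are well understood. Unique solvability for all $q$ characterizes $P$-matrices \cite{STW}, and for canonical perturbations of polyhedral problems the Aubin property is equivalent to strong regularity \cite{DR96}. Recently, Hien \cite{Hien} computed the coderivatives of the projection onto an isotone projection cone. He deduced a criterion for the Aubin property of the solution mapping, assuming that the derivative with respect to the parameter is surjective \cite[Theorem~4.6]{Hien}. When this criterion fails, two index sets and one vector certify the failure. One would like to have a similar criterion for the mere persistence of a solution, and a criterion for the Aubin property without surjectivity.

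The first of these questions has a long history. Membership in $Q$ is characterized for nonnegative matrices \cite{Murty}, for $P_0$-matrices \cite{AC}, and for the $Z$-matrices underlying isotone projection cones \cite[Section~3.11]{CPS}. For $R_0$-matrices, a nonzero degree is sufficient \cite[Chapter~6]{CPS}. It is not necessary, since Kelly and Watson \cite{KW} found a nondegenerate $Q$-matrix which is a limit of matrices outside $Q$. Morris \cite{Morris} showed that the signs of the minors do not determine membership. General finite tests were developed by Naiman and Stone \cite{NS} and by De Loera and Morris \cite{DM}. Ghorbal and Kozaily \cite{GK} studied the unsolvable right-hand sides and characterized the class in order three.

On the complexity side, solvability for one given $q$ is NP-complete \cite{Chung}. Recognition of $P$-matrices \cite{Coxson}, and of $P_0$-, $R_0$-, semimonotone and column sufficient matrices \cite{Tseng}, is coNP-complete. To our knowledge, the exact complexity of the class $Q$ has not been determined.

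Our main result is that recognizing $Q$-matrices is $\Pi_2^p$-complete (Theorem~\ref{complete}). This holds already when $M$ is nondegenerate and $-M$ is a symmetric $Z$-matrix. In contrast, when $M$ itself is a $Z$-matrix, one linear program decides the question. For symmetric $M$, the result concerns the existence, for every $q$, of a KKT point of $\frac12\langle x,Mx\rangle+\langle q,x\rangle$ on the orthant.

The difficulty is that every coordinate of $q$ is quantified. A reduction which stores its constants in $q$, as for a single instance, loses control of them. We overcome this by means of nearly singular principal $2\times2$ blocks, which we call guards, and one bordering row and column. The guards provide explicit solutions for right-hand sides well outside a pointed polyhedral cone, and provide none in its interior. Near that cone the right-hand side is sufficiently controlled to encode an assignment of the universal variables. The representation of literals and clauses by coordinates follows a familiar pattern; compare \cite{CS}.

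We then answer both questions raised above, for any polynomial-time computable family of latticial cones with one cone in each dimension. Persistence, covering at a point, and stability are $\Pi_2^p$-complete even for symmetric Jacobians. The Aubin property for general Jacobians and general linear parameterizations is $\Pi_2^p$-complete as well. Hence the desired criteria do not exist unless the polynomial hierarchy collapses.

Section~2 collects definitions and the results that we quote. Section~3 contains the construction and the main theorems. Section~4 treats solution mappings, and Section~5 gives concluding remarks.

\section{Preliminaries}

We write $\one$ for a vector of ones, $\B$ for the closed unit ball, and $\supp z$ for the set of nonzero coordinates of $z$. For $t\in\R$, let $t^\pm=\max\{\pm t,0\}$, and let $\clip(t)$ be the point of $[-1,1]$ nearest to $t$. Rational numbers are encoded in binary.

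\begin{Definition}[see \cite{CPS}]
The problem $\LCP(M,q)$ asks for $x\ge0$ with $Mx+q\ge0$ and $\langle x,Mx+q\rangle=0$. It is \emph{feasible} if the two inequalities can be satisfied. The matrix $M$ belongs to
\begin{enumerate}[(i)]
\item the class $Q$ if $\LCP(M,q)$ is solvable for every $q$;
\item the class $Q_0$ if $\LCP(M,q)$ is solvable whenever it is feasible;
\item the class $R_0$ if $\LCP(M,0)$ has only the zero solution.
\end{enumerate}
It is \emph{nondegenerate} if all its principal minors are nonzero, and it is a \emph{$Z$-matrix} if it has no positive off-diagonal entry.
\end{Definition}

The class $\Pi_2^p$ consists of the decision problems expressible as ``for all $a$ there is $b$ such that a polynomial-time test accepts'', where $a$ and $b$ are strings of polynomial length. Their complements form the class $\Sigma_2^p$. Completeness refers to polynomial-time many-one reductions.

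\begin{Lemma}[see \cite{Stock,Wrath}]\label{qsat}
It is $\Pi_2^p$-complete to decide the truth of a sentence
\begin{equation}\label{sentence}
\forall\alpha_1,\dots,\alpha_m\ \exists\beta_1,\dots,\beta_k\quad\varphi(\alpha,\beta),
\end{equation}
where $\varphi$ is a Boolean formula in conjunctive normal form.
\end{Lemma}

\begin{Lemma}[see \cite{Sontag}]\label{sontag}
Deciding sentences $\forall u\in\R^a\ \exists v\in\R^b\ \psi(u,v)$, where $\psi$ is a Boolean combination of linear inequalities with rational coefficients, is a problem in $\Pi_2^p$.
\end{Lemma}

The next lemma is Hoffman's bound, with the constant estimated by Cramer's rule.

\begin{Lemma}[see {\cite[Theorem~10.5]{Schrijver}}]\label{hoffman}
Let $A$ be an integer matrix with $n$ columns and entries of absolute value at most $\Delta\ge1$. If $Ax\le b$ and the system $Ax'\le b'$ is consistent, then the latter has a solution with $\|x'-x\|_\infty\le n\,n!\,\Delta^n\|b'-b\|_\infty$.
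\end{Lemma}

We attach a geometric object to \eqref{sentence}. Identify the assignments of $\alpha$ with the vertices of $[-1,1]^m$, where $1$ means true. Call a vertex \emph{extendable} if some $\beta$ satisfies $\varphi$ together with it. Set
\[
\X:=\text{the union of all faces of }[-1,1]^m\text{ that have no extendable vertex}.
\]
A point lies in $\X$ exactly when the smallest face containing it has no extendable vertex. The sentence \eqref{sentence} is true if and only if $\X=\emptyset$.

Finally, a space $X$ is a \emph{homotopy retract} of a space $U$ if there are continuous maps $g:X\to U$ and $f:U\to X$ such that $f\circ g$ is homotopic to the identity. In this case $X$ is empty if and only if $U$ is empty.

\section{Unsolvable Right-Hand Sides and the Recognition of $Q$-Matrices}

Fix a sentence \eqref{sentence}. We regard clauses as sets of literals, write $\bar\ell$ for the negation of a literal $\ell$, and call the literals $\alpha_i,\bar\alpha_i$ \emph{universal}. Let $V$ consist of the following distinct indices:
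\begin{itemize}
\item two \emph{hosts} $h,h'$;
\item one index for each of the $2(m+k)$ literals;
\item one index for each clause of $\varphi$, and an additional clause $c_\ell=\{\ell\}$ for each universal literal $\ell$;
\item an \emph{idle} index $o$, which is needed only in Remark~\ref{degree};
\item five \emph{anchors} $a_i$, $i\in\mathbb Z/5\mathbb Z$, and a \emph{connector} $d_\ell$ for each universal literal $\ell$.
\end{itemize}
Literals, clauses and the idle index are called \emph{logical}. Two logical indices are \emph{linked} if they are opposite literals, or a clause and one of its literals.

The \emph{guards} are the following unordered pairs $e\subset V$, each with a number $\eta_e$:
\[
\begin{array}{ll@{\qquad}ll@{\qquad}l}
\{a_i,a_{i+1}\}:&\eta_e=-30,&\{a_i,a_{i+2}\}:&\eta_e=30&(i\in\mathbb Z/5\mathbb Z),\\[1mm]
\{v,a_0\}:&\eta_e=-30,&\{v,a_1\}:&\eta_e=30&(v\text{ not an anchor}),\\[1mm]
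\{d_\ell,d_{\bar\ell}\}:&\eta_e=-2,&\{c_\ell,d_\ell\}:&\eta_e=2&(\ell\text{ universal}).
\end{array}
\]
Put $n:=|V|+1$, $\gamma:=3000$ and $L:=10^{12}n$. We make no attempt to optimize constants. Define a symmetric matrix $C$ indexed by $V$ by $C_{vv}:=-L$ and, for $u\ne v$,
\[
C_{uv}:=\begin{cases}
L+2\eta_e&\text{if }\{u,v\}\text{ is the guard }e,\\
L&\text{if }\{u,v\}=\{h,h'\},\\
20&\text{for a host and a clause},\\
\gamma&\text{for a host and a literal, or a host and }o,\\
2&\text{for two logical indices that are not linked},\\
2L&\text{for all remaining pairs}.
\end{cases}
\]
All off-diagonal entries are positive. Those in the row of an anchor or a connector are at least $L-60$, and every guard contains an anchor or a connector. Adding an index $0$, we set
\begin{equation}\label{matrix}
M_0:=\begin{pmatrix}-2&2\cdot\one^T\\2\cdot\one&C-\one\one^T\end{pmatrix},
\qquad M_\varphi:=2\cdot10^6M_0+I.
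\end{equation}

We analyze $M_0$ first. For $q=(q_0,q_V)\in\R^n$ we use the linear coordinates and the norm
\[
r:=-\tfrac12q_0,\qquad y:=q_V+\tfrac12q_0\one,\qquad
\nu(q):=\max\{|r|,\|y\|_\infty\}\le\tfrac32\|q\|_\infty .
\]

\begin{Lemma}\label{reform}
The solutions of $\LCP(M_0,q)$ are exactly the vectors $x=(t^+,z)$, where $t\in\R$ and $z\in\R^V$ satisfy
\begin{equation}\label{system}
z\ge0,\qquad w:=y+t\one+Cz\ge0,\qquad\langle z,w\rangle=0,\qquad
\lambda:=\langle\one,z\rangle=r+|t|.
\end{equation}
\end{Lemma}

\begin{proof}
For $x=(x_0,z)$, row $0$ of $M_0x+q$ equals $2(\lambda-r-x_0)$. The conditions at index $0$ hold exactly when $x_0=t^+$ and $\lambda-r-x_0=t^-$ for some $t$, that is, when $x_0=t^+$ and $\lambda=r+|t|$. In this case $2x_0=t+\lambda-r$. The other rows then equal $q_V+(2x_0-\lambda)\one+Cz=y+t\one+Cz$.
\end{proof}

For a guard $e=\{u,v\}$ define
\[
s_e:=-\frac{y_u+y_v}{2\eta_e},\qquad\text{and let}\qquad s:=\max_e s_e .
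\]
Note that $|s_e|\le\nu(q)/2$. If $\supp z\subset e$, then
\begin{equation}\label{pair}
w_u+w_v=2t+2\eta_e(\lambda-s_e),\qquad
w_u-w_v=y_u-y_v-2(L+\eta_e)(z_u-z_v).
\end{equation}
The guards were chosen so that the single number $s$ controls all of $y$.

\begin{Lemma}\label{guards}
One has $s\ge0$ and $\|y\|_\infty\le330s$. Moreover, $y_{c_\ell}+y_{c_{\bar\ell}}\ge-12s$ for every universal literal $\ell$.
\end{Lemma}

\begin{proof}
We have $y_{a_i}+y_{a_{i+1}}\le60s$ and $y_{a_i}+y_{a_{i+2}}\ge-60s$. Summation over $i$ gives $|\sum_iy_{a_i}|\le150s$, so $s\ge0$. The four anchors other than $a_i$ split into two pairs of the first kind, and also into two pairs of the second kind. Hence $|y_{a_i}|\le270s$. For any other index $v$, the inequalities $y_v+y_{a_0}\le60s$ and $y_v+y_{a_1}\ge-60s$ give $|y_v|\le330s$. The last assertion follows from
\[
y_{c_\ell}+y_{d_\ell}\ge-4s,\qquad y_{c_{\bar\ell}}+y_{d_{\bar\ell}}\ge-4s,\qquad
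y_{d_\ell}+y_{d_{\bar\ell}}\le4s.\qedhere
\]
\end{proof}

We next classify all solutions, for an arbitrary right-hand side. Put $\bar y:=(y_h+y_{h'})/2$.

\begin{Lemma}\label{types}
Let $(t,z)$ satisfy \eqref{system}, and write $\nu=\nu(q)$. Then $x=(t^+,z)$ satisfies $\|x\|_1\le7\nu$, and one of the following holds:
\begin{enumerate}[\rm(i)]
\item $\lambda\le10^{-4}\nu$;
\item $\supp z$ is a guard $e$, and $r\le s_e$;
\item $\supp z$ consists of both hosts and a set of logical indices, the logical coordinates of $z$ have sum at most $10^{-4}\nu$, and $|t+\bar y|\le10^{-4}\nu$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $C=L(A-I)+D$. Here $A_{uv}=1$ on the guards and on the pair of hosts, $A_{uv}=2$ where $C_{uv}=2L$, and all other entries of $A$ are zero. The entries of $D$ have absolute value at most $\gamma$. Put $\rho:=\|y+t\one+Dz\|_\infty/L$. Since $|t|\le\lambda+\nu$,
\begin{equation}\label{rho}
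n\rho\le10^{-12}\bigl(2\nu+(\gamma+1)\lambda\bigr)\le4\cdot10^{-9}(\nu+\lambda).
\end{equation}
Complementarity gives
\begin{equation}\label{tight}
|z_v-(Az)_v|\le\rho\qquad\text{for all }v\in\supp z.
\end{equation}
In each case below we also obtain $\lambda\le3\nu$, which yields $\|x\|_1\le2\lambda+\nu\le7\nu$.

If $\|z\|_\infty\le4\rho$, then $\lambda\le4n\rho$, and (i) follows from \eqref{rho}. Otherwise choose $u$ with $z_u=\|z\|_\infty>4\rho$. By \eqref{tight}, $(Az)_u>0$, so some $v\in\supp z$ has $A_{uv}\ge1$. Then $z_u\ge z_v\ge A_{uv}z_u-\rho$. This forces $A_{uv}=1$ and $z_v>3\rho$.

Suppose that a third index $j\in\supp z$ has $A_{uj}+A_{vj}\ge1$. Then \eqref{tight} at $j$ gives $z_j\ge z_v-\rho>2\rho$. On the other hand, adding \eqref{tight} at $u$ and $v$ gives $(A_{uj}+A_{vj})z_j\le2\rho$, a contradiction. Thus
\begin{equation}\label{others}
A_{uj}=A_{vj}=0\qquad\text{for all }j\in\supp z\setminus\{u,v\}.
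\end{equation}

\emph{Case 1: $\{u,v\}$ is a guard $e$.} It contains an anchor or a connector, so \eqref{others} gives $\supp z=e$. By \eqref{pair}, $t=\eta_e(s_e-\lambda)$. Therefore
\[
r=\lambda-|t|\le\lambda-2|\lambda-s_e|\le\min\{s_e,\,2s_e-\lambda\}.
\]
This proves (ii), and also $\lambda\le2s_e-r\le2\nu$.

\emph{Case 2: $\{u,v\}=\{h,h'\}$.} By \eqref{others}, the other indices in $\supp z$ are logical. Let $z_j$ be the largest logical coordinate, and suppose that $z_j>\rho$. Then $(Az)_j>0$. The entries of $A$ between logical indices are $0$ or $2$, so some logical $j'\in\supp z$ has $A_{jj'}=2$. This gives $z_{j'}\ge2z_j-\rho>z_j$, which is impossible. Hence the logical coordinates have sum at most $n\rho$.

Adding the equations $w_h=w_{h'}=0$ now gives
\[
|t+\bar y|\le\gamma n\rho\le1.2\cdot10^{-5}(\nu+\lambda).
\]
Since $\lambda=r+|t|\le2\nu+|t+\bar y|$, we obtain $\lambda\le3\nu$, and (iii) follows.
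\end{proof}

Two maps connect right-hand sides with the cube $[-1,1]^m$. On the set $\{q\mid r>s/2\}$, where $r>0$, define $f$ by
\[
f_i(q):=\clip\Bigl(\frac{y_{c_{\bar\alpha_i}}-y_{c_{\alpha_i}}}{6r}\Bigr),\qquad i=1,\dots,m.
\]
This map is continuous and invariant under positive scaling. For $\xi\in[-1,1]^m$, let $g(\xi)$ be the right-hand side with $r=1$ and
\[
y_c=-30\ \ (c\text{ a clause of }\varphi),\qquad
y_{c_{\alpha_i}}=-30\xi_i,\qquad y_{c_{\bar\alpha_i}}=30\xi_i,\qquad y_{d_\ell}=-y_{c_\ell},
\]
all other coordinates of $y$ being zero. At $g(\xi)$ we have $s\le1/2$, and
\begin{equation}\label{fg}
f_i(g(\xi))=\clip(10\xi_i).
\end{equation}

\begin{Lemma}\label{exist}
Let $\nu(q)=1$. Suppose that $r\le s/2$, or that $r>s/2$ and $f(q)\notin\X$. Then $\LCP(M_0,q')$ has a solution $x(q')$ that depends continuously on $q'$ in the ball $\nu(q'-q)\le10^{-4}$.
\end{Lemma}

\begin{proof}
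\emph{Case 1: $r\le s/2$.} Fix a guard $e=\{u,v\}$ with $s_e=s$ at $q$, and consider the linear function
\[
\lambda_e:=s_e+\frac{s_e-r}{|\eta_e|-1}
\]
of the right-hand side. By Lemma~\ref{guards}, at $q$ we have $|r|=1$ or $s\ge1/330$. Hence, at $q$,
\[
s_e-r\ge\max\{s/2,|r|\}\ge\tfrac1{660},\qquad
\lambda_e\ge\max\{s,|r|/29\}\ge\tfrac1{330}.
\]
On the ball, $s_e$ and $r$ change by at most $10^{-4}$ each. From now on all quantities refer to a point $q'$ of the ball. They satisfy $r\le s_e$ and $\nu(q')\le1000\lambda_e$. Define
\[
t:=\eta_e(s_e-\lambda_e),\qquad
z_u:=\frac{\lambda_e}2+\frac{y_u-y_v}{4(L+\eta_e)},\qquad
z_v:=\frac{\lambda_e}2-\frac{y_u-y_v}{4(L+\eta_e)},
\]
and let the other coordinates of $z$ be zero. Then $z_u,z_v\ge\lambda_e/3$, $\lambda=\lambda_e$, and $|t|=|\eta_e|(\lambda_e-s_e)=\lambda_e-r$. By \eqref{pair}, $w_u=w_v=0$. For $j\notin e$, one of $C_{ju},C_{jv}$ is at least $L-60$ and the other is positive. Thus
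\[
w_j\ge-2\nu(q')-\lambda_e+(L-60)\lambda_e/3>0 .
\]
So \eqref{system} holds, and the solution is continuous in $q'$.

\smallskip
\emph{Case 2: $r>s/2$ and $f(q)\notin\X$.} Choose an extendable vertex of the smallest face containing $f(q)$, and extend it to a satisfying assignment. Let $T$ be the set of true literals.

Let $\ell\notin T$ be universal. If $\ell=\bar\alpha_i$, then $f_i(q)>-1$, and if $\ell=\alpha_i$, then $f_i(q)<1$. In both cases $y_{c_\ell}-y_{c_{\bar\ell}}>-6r$. Lemma~\ref{guards} gives $y_{c_\ell}+y_{c_{\bar\ell}}\ge-24r$, so $y_{c_\ell}\ge-15r$. It also gives $\|y\|_\infty\le660r$, whence $r\ge1/660$ and $10^{-4}\le r/10$. Consequently, at every point $q'$ of the ball,
\begin{equation}\label{region}
r>0,\qquad\|y\|_\infty\le900r,\qquad y_{c_\ell}\ge-18r\quad(\ell\notin T\text{ universal}).
\end{equation}

We keep $T$ fixed and construct a solution at $q'$ with support $\{h,h'\}\cup T$. For $\zeta\in\R$ put
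\[
t:=-\bar y-\gamma\zeta,\qquad\sigma:=r+|t|-\zeta,\qquad
z_\ell:=\frac{y_\ell+t+\gamma\sigma+2\zeta}{L+2}\quad(\ell\in T).
\]
The map $\zeta\mapsto\sum_{\ell\in T}z_\ell$ has Lipschitz constant at most $10^{-12}(\gamma^2+2\gamma+2)<10^{-5}$. Its absolute value at $0$ is at most $10^{-12}(1800+901\gamma)r$. It therefore has a unique fixed point $\zeta$, which is continuous in $q'$ and satisfies $|\zeta|\le3\cdot10^{-6}r$. Use this $\zeta$, set
\[
z_h:=\frac\sigma2+\frac{y_h-y_{h'}}{4L},\qquad z_{h'}:=\frac\sigma2-\frac{y_h-y_{h'}}{4L},
\]
and let the remaining coordinates be zero. No two members of $T$ are linked. Substitution gives $w_h=w_{h'}=0$, $w_\ell=0$ for $\ell\in T$, and $\lambda=\sigma+\zeta=r+|t|$.

It remains to check the inequalities. For $1\le b\le\gamma$ we have
\begin{equation}\label{boost}
t+b\sigma\ge br-b\zeta\ge(b-0.01)r.
\end{equation}
Hence $(L+2)z_\ell\ge2000r$ for $\ell\in T$. Also $\sigma\ge0.99r$, so $z_h,z_{h'}>0$. For an index $j$ outside the support we use \eqref{region}, \eqref{boost} and the positivity of the off-diagonal entries of $C$.
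\begin{itemize}
\item If $j$ is not a clause, then $C_{jh},C_{jh'}\ge\gamma$, so $w_j\ge y_j+t+\gamma\sigma>0$.
\item If $j$ is a clause containing some $\ell\in T$, then $w_j\ge y_j+t+20\sigma+2Lz_\ell>0$.
\item Otherwise $j=c_\ell$ with $\ell\notin T$ universal, and $w_j\ge-18r+19.99r>0$.
\end{itemize}
Thus \eqref{system} holds.
\end{proof}

\begin{Lemma}\label{nonexist}
If $\xi\in\X$ and $\nu(q-g(\xi))\le0.01$, then $\LCP(M_0,q)$ has no solution.
\end{Lemma}

\begin{proof}
Suppose that $(t,z)$ satisfies \eqref{system}. We have $\nu(q)\le31$, $\lambda\ge r\ge0.99$ and $s\le0.51$. This excludes (i) and (ii) in Lemma~\ref{types}. So (iii) holds, and
\[
|t|\le0.02,\qquad\lambda\le1.03,\qquad z_h+z_{h'}\ge0.98 .
\]
Let $T$ be the set of literals in $\supp z$. If it contained opposite literals, say with $0<z_\ell\le z_{\bar\ell}$, then
\[
w_\ell\ge-0.03+0.98\gamma+L(2z_{\bar\ell}-z_\ell)>0,
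\]
contrary to complementarity. Hence some assignment makes all literals of $T$ true.

Let $c$ be a clause whose $y$-coordinate at $g(\xi)$ is $-30$. If $c$ had no literal in $T$, then $C_{cj}\le20$ for all $j\in\supp z$, and so
\[
w_c\le-29.99+0.02+20\cdot1.03<0 .
\]
Thus every such clause meets $T$. These clauses are the clauses of $\varphi$, the $c_{\alpha_i}$ with $\xi_i=1$, and the $c_{\bar\alpha_i}$ with $\xi_i=-1$. The assignment therefore satisfies $\varphi$, and its universal part is a vertex of the smallest face containing $\xi$. This contradicts $\xi\in\X$.
\end{proof}

We now pass to $M_\varphi$ and allow nonlinear perturbations at the same time.

\begin{Theorem}\label{main}
Let $R:\R^n_+\to\R^n$ be continuous with $\|R(x)\|_\infty\le\|x\|_1$ for all $x$. Let $U$ be the set of $q\in\R^n$ for which
\begin{equation}\label{perturbed}
x\ge0,\qquad M_\varphi x+R(x)+q\ge0,\qquad\langle x,M_\varphi x+R(x)+q\rangle=0
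\end{equation}
has no solution. Then:
\begin{enumerate}[\rm(i)]
\item every solution of \eqref{perturbed} satisfies $\|x\|_1\le\|q\|_\infty$;
\item if \eqref{sentence} is false, then $U$ contains a nonempty open cone independent of $R$;
\item $\X$ is a homotopy retract of $U$. In particular, $U=\emptyset$ if and only if \eqref{sentence} is true.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $\mu:=2\cdot10^6$, $\hat q:=q/\mu$ and $\hat R(x):=(x+R(x))/\mu$. Then $x$ solves \eqref{perturbed} if and only if it solves $\LCP(M_0,\hat q+\hat R(x))$. Moreover,
\begin{equation}\label{small}
\nu(\hat R(x))\le1.5\cdot10^{-6}\|x\|_1 .
\end{equation}

(i) Lemma~\ref{types} gives $\|x\|_1\le7\nu(\hat q)+7\nu(\hat R(x))$. By \eqref{small},
\begin{equation}\label{eight}
\|x\|_1\le8\nu(\hat q)\le\|q\|_\infty .
\end{equation}

(ii) Let $\xi\in\X$ and $\hat q=\tau q'$, where $\tau>0$ and $\nu(q'-g(\xi))<0.005$. Suppose that $x$ is a solution. Since $\nu(q')\le31$, \eqref{small} and \eqref{eight} give $\nu(\hat R(x))\le0.005\tau$. Then $x/\tau$ solves $\LCP(M_0,q'+\hat R(x)/\tau)$, contradicting Lemma~\ref{nonexist}. This proves (ii), and shows that $g(\X)\subset U$.

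(iii) For $q=0$, the vector $x=0$ is a solution. Let $q\ne0$ and $\tau:=\nu(\hat q)$. Suppose that $\hat q/\tau$ satisfies the hypothesis of Lemma~\ref{exist}. Let $x(\cdot)$ be the continuous solution given there, defined on the ball $\nu(q'-\hat q/\tau)\le10^{-4}$. By Lemma~\ref{types}, $\|x(q')\|_1\le8$ on this ball. Hence, by \eqref{small},
\[
q'\longmapsto\frac{\hat q+\hat R(\tau x(q'))}{\tau}
\]
maps the ball continuously into itself. By Brouwer's theorem it has a fixed point $q'$, and $\tau x(q')$ solves \eqref{perturbed}.

Thus every $q\in U$ satisfies $r>s/2$ and $f(q)\in\X$. We have obtained continuous maps $g:\X\to U$ and $f:U\to\X$. The maps $\xi\mapsto(\clip(\theta\xi_i))_i$, $1\le\theta\le10$, send each face of the cube into itself. By \eqref{fg}, they join the identity of $\X$ to $f\circ g$.
\end{proof}

\begin{Theorem}\label{complete}
Deciding whether a rational matrix belongs to $Q$ is $\Pi_2^p$-complete, and so is deciding whether it belongs to $Q_0$. Both problems remain $\Pi_2^p$-complete for symmetric integer matrices of order $n$ with negative diagonal, positive off-diagonal entries, entries of magnitude $O(n)$, and all principal minors odd.
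\end{Theorem}

\begin{proof}
The statement that $x$ solves $\LCP(M,q)$ is a Boolean combination of linear inequalities in $(q,x)$. Membership in $Q$ has the form $\forall q\,\exists x$. Membership in $Q_0$ says that for all $(q,x')$ there is $x$ which is a solution provided $x'$ is feasible. By Lemma~\ref{sontag}, both problems are in $\Pi_2^p$.

The matrix $M_\varphi$ is computable in polynomial time. By \eqref{matrix} it is symmetric and has the stated signs and size. Since $M_\varphi\equiv I\pmod2$, its principal minors are odd. Theorem~\ref{main} with $R=0$ shows that $M_\varphi\in Q$ exactly when \eqref{sentence} is true. Lemma~\ref{qsat} now gives hardness for $Q$.

Every row of $C$ has at least two off-diagonal entries that are at least $L-60$. It follows that $M_\varphi\one>0$. Thus $\LCP(M_\varphi,q)$ is feasible for every $q$, and $M_\varphi\in Q_0$ if and only if $M_\varphi\in Q$.
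\end{proof}

Theorem~\ref{main} also has a purely geometric consequence.

\begin{Corollary}\label{holes}
Every finite simplicial complex is a homotopy retract of the set of unsolvable right-hand sides of a symmetric matrix as in Theorem~\ref{complete}. There are such matrices of arbitrarily large order $n$ for which this set has $2^{\Omega(n)}$ connected components.
\end{Corollary}

\begin{proof}
Let the complex have vertices $1,\dots,m$. For each nonempty face, take the clause that excludes exactly the assignment whose set of true variables is that face. For the resulting formula, with $k=0$,
\[
\X=\bigl\{\xi\in[-1,1]^m\bigm|\max_i\xi_i=1\text{ and }\{i\mid\xi_i>-1\}\text{ is a face}\bigr\}.
\]
The map $\xi\mapsto(\xi+\one)/\|\xi+\one\|_1$ is a homeomorphism of $\X$ onto the complex.

For the second assertion, express $\beta_1=\alpha_1$, $\beta_i=\beta_{i-1}\oplus\alpha_i$ and ``$\beta_m$ is true'' by $O(m)$ clauses. Then $n=O(m)$, and $\X$ consists of $2^{m-1}$ isolated vertices. In both cases apply Theorem~\ref{main}(iii).
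\end{proof}

\begin{Remark}\label{degree}
(i) Take $R(x)=Ex$ in Theorem~\ref{main}. It follows that changing each entry of $M_\varphi$ by at most $1$ does not affect membership in $Q$. Thus the hard instances do not lie on the boundary of $Q$.

(ii) Every $M_\varphi$ has degree zero, so the degree criterion recognizes none of them. Recall that the degree is constant along paths in $R_0$ and vanishes outside $Q$ \cite[Chapter~6]{CPS}. By Theorem~\ref{main}(i), the segment from $M_\varphi$ to $M_\varphi-I=2\cdot10^6M_0$ lies in $R_0$. Next decrease the entries of $C$ between $o$ and the hosts from $\gamma$ to $-\gamma$. The proof of Lemma~\ref{types} remains valid, so this path also lies in $R_0$. At its end, a solution for $r=1$, $y=0$ would be of type (iii). It would have $w_o\le3\cdot10^{-4}-0.99\gamma<0$. Hence the final matrix is not in $Q$.
\end{Remark}

\begin{Example}
Let $m=k=1$, and consider
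\[
\varphi_1=(\alpha\vee\beta)\wedge(\bar\alpha\vee\bar\beta),\qquad
\varphi_2=(\alpha\vee\beta)\wedge(\alpha\vee\bar\beta).
\]
Both matrices have order $19$, the same sign pattern, and degree zero. For $\varphi_1$ we have $\X=\emptyset$, so $M_{\varphi_1}\in Q$. For $\varphi_2$ we have $\X=\{-1\}$, and $\LCP(M_{\varphi_2},g(-1))$ is feasible but has no solution.
\end{Example}

\section{Applications to Covering and Stability Properties of Solution Mappings}

Throughout this section, $K_n=B_n\R^n_+$ is a fixed family of latticial cones, where $B_n$ is an invertible rational matrix computable in time polynomial in $n$. Examples are the orthants and the cones $\{x\mid x_1\ge\dots\ge x_n\ge0\}$. Both are families of isotone projection cones. For $K=K_n$, with polar cone $K^\circ$, we consider as in \cite{Hien} the solution mapping
\[
S(p):=\{x\in K\mid F(p,x)\in-K^\circ,\ \langle x,F(p,x)\rangle=0\}.
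\]
Writing $B=B_n$, we have
\begin{equation}\label{change}
Bz\in S(p)\iff z\ge0,\quad B^TF(p,Bz)\ge0,\quad\langle z,B^TF(p,Bz)\rangle=0 .
\end{equation}

\begin{Definition}[compare \cite{CFK,CPS,DR96}]\label{props}
Suppose that $0\in S(0)$.
\begin{enumerate}[(i)]
\item The solution $0$ \emph{persists} if $\operatorname{dist}(0,S(p))\to0$ as $p\to0$.
\item $S^{-1}$ \emph{covers at} $(0,0)$ if there is $\kappa>0$ such that $\kappa\delta\B\subset S^{-1}(\delta\B)$ for all small $\delta>0$.
\item The solution $0$ is \emph{stable} if it persists and there are $\kappa,\delta>0$ such that $S(p)\cap\delta\B\subset\kappa\|p\|\B$ for all small $p$.
\item $S$ has the \emph{Aubin property} around $(0,0)$ if there are $\kappa,\delta>0$ such that $S(p)\cap\delta\B\subset S(p')+\kappa\|p-p'\|\B$ for all $p,p'\in\delta\B$.
\end{enumerate}
\end{Definition}

The covering property used in \cite{Hien} is required at all nearby points of the graph. Property (ii) is its version at the reference point alone.

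\begin{Theorem}\label{stable}
For $F(p,x)=Hx+p$ with $H$ rational, each of the properties {\rm(i)--(iii)} in Definition~\ref{props} is $\Pi_2^p$-complete to decide, even for symmetric $H$.

Moreover, let $H=B^{-T}M_\varphi B^{-1}$ and $F(p,x)=G(x)+p$, where $G$ is continuously differentiable with $G(0)=0$ and $\nabla G(0)=H$. Then all three properties hold if \eqref{sentence} is true, and all three fail if it is false.
\end{Theorem}

\begin{proof}
In the linear case, \eqref{change} is $\LCP(M,B^Tp)$ with $M=B^THB$. Persistence implies $M\in Q$ by homogeneity. Conversely, let $M\in Q$. Each right-hand side $q$ makes one of the $2^n$ complementary linear systems consistent. All these systems have the zero solution at $q=0$. Lemma~\ref{hoffman} therefore gives a solution of norm $O(\|q\|)$. Thus (i) and (ii) are both equivalent to $M\in Q$.

If $M\in R_0$, compactness and homogeneity show that all solutions have norm $O(\|q\|)$. If $M\notin R_0$, then $S(0)$ contains a ray. Hence (iii) is equivalent to $M\in Q\cap R_0$. By Lemma~\ref{sontag}, all three problems are in $\Pi_2^p$.

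Hardness follows from the second assertion, which we now prove. The map $R(z):=B^TG(Bz)-M_\varphi z$ is $o(\|z\|)$. Choose $\delta>0$ such that $\|R(z)\|_\infty\le\|z\|_1$ for $\|z\|_1\le\delta$. Outside this ball, redefine $R(z)$ as $R(\delta z/\|z\|_1)$. Theorem~\ref{main} applies to the modified map. By part (i), for small $q=B^Tp$ the solutions of \eqref{perturbed} are exactly the solutions of \eqref{change} in the ball, and they satisfy $\|z\|_1\le\|q\|_\infty$. If \eqref{sentence} is true, such solutions exist for all small $p$ by part (iii). If it is false, part (ii) gives arbitrarily small $p$ with no such solution.
\end{proof}

We turn to the surjectivity assumption in \cite[Theorem~4.6]{Hien}. Without it, only selected perturbations of the right-hand side occur, and a simpler reduction suffices.

\begin{Theorem}\label{aubin}
Let $F(p,x)=Hx+Pp$, where the rational matrices $H\in\R^{n\times n}$ and $P\in\R^{n\times m}$ form the input. Deciding whether $S$ has the Aubin property around $(0,0)$ is $\Pi_2^p$-complete. Hardness holds even for instances with $S(0)=\{0\}$.
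\end{Theorem}

\begin{proof}
By \eqref{change} we may assume that $K=\R^n_+$. Clearing denominators, we may assume that $H$ and $P$ are integer matrices with entries bounded in absolute value by $\Delta\ge1$. By homogeneity, the Aubin property means that for some $\kappa$,
\begin{equation}\label{lip}
\forall p,p'\ \ \forall x\in S(p)\ \ \exists x'\in S(p'):\qquad\|x-x'\|_\infty\le\kappa\|p-p'\|_\infty .
\end{equation}

\emph{Membership.} We claim that if \eqref{lip} holds for some $\kappa$, then it holds for $\kappa_0:=mn\,n!\,\Delta^{n+1}$. This number has polynomial length, so Lemma~\ref{sontag} then applies to \eqref{lip}.

Fix $p,p'$ and $x\in S(p)$, and put $p_\tau:=p+\tau(p'-p)$. Since the graph of $S$ is closed, there is a largest $\tau\in[0,1]$ for which some $x_\tau\in S(p_\tau)$ satisfies $\|x_\tau-x\|_\infty\le\kappa_0\tau\|p'-p\|_\infty$. Suppose that $\tau<1$. By \eqref{lip}, $(p_\tau,x_\tau)$ is a limit of points of the graph lying over $p_{\tau'}$ with $\tau'\downarrow\tau$. The graph is a union of $2^n$ polyhedral cones given by the complementary linear systems. One of them contains infinitely many of these points, and hence also their limit. Lemma~\ref{hoffman}, applied to that system, gives $\tau'>\tau$ and a point of $S(p_{\tau'})$ within distance $\kappa_0(\tau'-\tau)\|p'-p\|_\infty$ of $x_\tau$. This contradicts maximality and proves the claim.

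\emph{Hardness.} Given \eqref{sentence}, take $p\in\R^m$. We write $0\le u\perp v\ge0$ for $u,v\ge0$ and $uv=0$. We introduce the unknowns in four groups.
\begin{enumerate}[(a)]
\item The conditions $0\le u_i\perp u_i-p_i\ge0$ force $u_i=p_i^+$. Then $p_i^-=u_i-p_i$ and $|p_i|=2u_i-p_i$ are linear expressions.
\item Let $\omega_1:=|p_1|$. For $2\le i\le m$, impose $0\le v_i\perp v_i-\omega_{i-1}+|p_i|\ge0$ and put $\omega_i:=\omega_{i-1}-v_i$. The linear expression $\omega:=\omega_m$ then equals $\min_i|p_i|$.
\item For $1\le j\le k$, impose $0\le b_j\perp\omega-b_j\ge0$. This means $b_j\in\{0,\omega\}$.
\item Give the literals $\alpha_i,\bar\alpha_i,\beta_j,\bar\beta_j$ the values $p_i^+,p_i^-,b_j,\omega-b_j$. For each clause $c$ of $\varphi$, let $\psi_c$ be the sum of the values of its literals minus $\omega$. Impose $0\le e_c\perp\psi_c-e_c\ge0$. This means $\psi_c\ge0$ and $e_c\in\{0,\psi_c\}$.
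\end{enumerate}
This is a problem of the required form, and $S(0)=\{0\}$. Each choice $\pi$ of the alternatives in (c) and (d) defines a Lipschitz map $x_\pi(p)$ on $\R^m$. It also defines an assignment $\beta^\pi$, where the alternative $b_j=\omega$ means true. The set $S(p)$ consists of those $x_\pi(p)$ for which all $\psi_c\ge0$.

Let $O_\alpha$ be the closed orthant with sign vector $\alpha$. If $\varphi(\alpha,\beta^\pi)$ is true, then $x_\pi(p)\in S(p)$ throughout $O_\alpha$. If it is false, then some $\psi_c$ equals $-\omega<0$ in the interior of $O_\alpha$. Hence, if \eqref{sentence} is false, $S$ is empty on an open orthant and \eqref{lip} fails.

Suppose that \eqref{sentence} is true. On the boundary of $O_\alpha$ we have $\omega=0$, so $x_\pi(p)$ does not depend on $\beta^\pi$ there. Since $\alpha$ is extendable, it follows that
\[
S(p)=\{x_\pi(p)\mid\varphi(\alpha,\beta^\pi)\text{ is true}\}\qquad\text{for all }p\in O_\alpha .
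\]
Thus \eqref{lip} holds on each closed orthant, with a common constant. Subdividing a segment into pieces contained in orthants gives \eqref{lip} everywhere.
\end{proof}

\begin{Corollary}
Consider any of the decision problems in Theorems~\ref{complete}, \ref{stable} and~\ref{aubin}.
\begin{enumerate}[\rm(i)]
\item If negative answers always have certificates of polynomial length that can be checked in polynomial time, then the polynomial hierarchy equals {\rm NP}.
\item If the problem can be decided in polynomial time with an oracle for the solvability of linear complementarity problems, then $\Sigma_2^p=\Pi_2^p$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In case (i) we get $\Sigma_2^p=\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{coNP}$. In case (ii) we get $\Pi_2^p\subset\mathrm P^{\mathrm{NP}}\subset\Sigma_2^p$.
\end{proof}

\begin{Remark}
For isotone projection cones and surjective $P$, \cite[Theorem~4.6]{Hien} does provide certificates as in (i) for the failure of the Aubin property. They consist of two index sets and a nonzero solution of a rational linear system. Unless the polynomial hierarchy collapses, no criterion of this form covers all parameterizations.
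\end{Remark}

\section{Conclusions}

We have shown that recognizing the classes $Q$ and $Q_0$ is $\Pi_2^p$-complete, already for negatives of symmetric nondegenerate $Z$-matrices. The sets of unsolvable right-hand sides of such matrices admit arbitrary finite simplicial complexes as homotopy retracts.

For linear problems on the isotone projection cones covered by Section~4, the Aubin property under a surjective parameterization is in coNP. The problem becomes $\Pi_2^p$-complete when the property is weakened to persistence, or when surjectivity is dropped.

Our matrices have entries growing linearly with the order, and they are not copositive. We do not know whether recognition of $Q$ remains $\Pi_2^p$-hard for entries from a fixed finite set, or for nonsymmetric copositive matrices.

\end{document}
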